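# FINITE-SAMPLE COMPARISON OF ESTIMATED AND TRUE WEIGHTS IN PRESENCE OF RIGHT CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression estimators for censored responses weight the data by the inverse of an estimated censoring survival function. We ask what this estimation costs at a given sample size. For the modified product-limit weights used by Brunel and Comte, the quadratic risk of a weighted mean with target $\theta$ never exceeds the risk under the true weights by more than $2\theta^2/n^2$. This holds for every $n$ and every distribution for which the true weights give an unbiased estimator with finite variance. The extra term disappears for nonnegative nondecreasing integrands. In general, no estimator can improve its order. The ordinary Kaplan–Meier weights do not have this property: they can lose more than 29 percent for arbitrarily large $n$. Risk bounds for regression estimators follow, without truncation of the response.

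*AMS Classification:* 62N02; 62G05; 62G08.

*Keywords and phrases.* Inverse probability weighting. Kaplan–Meier integral. Nonasymptotic risk bound. Projection estimator. Right censoring.

## 1. Introduction

A common way of handling a censored response is to divide each uncensored observation by its probability of being observed. The idea was brought to regression by Koul *et al.* [11]. The probability depends on the censoring distribution $G$, which has to be estimated.

Brunel and Comte [5] build adaptive regression estimators on this transformation. To keep the denominators positive, they use the modification of the Kaplan–Meier estimator due to Lo *et al.* [12], which adds one individual to every risk set. The estimation of $G$ then produces a residual term. They bound it by stopping the response at a time $T$, at the price of the factors $c_G^{-4}$ and $c_G^{-8}$, where $c_G=1-G(T)$. Our question is how much this residual term really costs, and whether the added individual matters.

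The asymptotic answer is known. For a fixed distribution satisfying regularity conditions, estimated weights give a limiting variance no larger than the true weights: see Robins and Rotnitzky [14] and Bang and Tsiatis [3], and also Stute [16] and Akritas [1] for the central limit theorem. The added individual plays no role in that limit.

Less is known for a given $n$. Chen *et al.* [6] compute the moments of the Kaplan–Meier estimator under proportional hazards, and Stute [15] bounds the bias of its integrals. Yang [20] and Bitouzé *et al.* [4] give inequalities for the Kaplan–Meier process. Ausset *et al.* [2] bound weighted empirical risks under a positivity condition. For propensity weights, finite-sample analyses are due to Colnet *et al.* [7] and Su *et al.* [17], with remainders that depend on the propensities. Herren and Hahn [9] observe that the true propensity can give the smaller variance in finite samples.

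We show that, with the weights of [5], the asymptotic comparison holds at every sample size and for every distribution, with leading constant one. The remainder $2\theta^2/n^2$ does not involve the censoring, and its order is optimal among all estimators. The same inequality recovers the whole asymptotic gain as $n$ grows. It is false for the ordinary Kaplan–Meier weights, so the added individual is essential. We are not aware of an earlier distribution-free comparison of this kind.

The proof builds the distribution backwards in time and follows a quadratic functional of the moments for all sample sizes together. Its starting point is Efron's [8] description of product-limit weights as a redistribution of mass to the right.

Section 2 describes the model and the weights. The comparison is stated in Section 3, and its sharpness is studied in Section 4. Section 5 returns to regression. The proofs are in Section 6.

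## 2. Preliminaries on the model and on the weights

**2.1. The model.** Let $(X_i,Y_i,C_i)$, $1\le i\le n$, be independent copies of $(X,Y,C)$. The variables $Y$ and $C$ are nonnegative, and $C$ is independent of $(X,Y)$. We observe $X_i$, $Z_i=Y_i\wedge C_i$ and $\delta_i=\mathbf 1_{\{Y_i\le C_i\}}$. Atoms are allowed. Set
$$\bar G(y)=\mathbb P(C>y),\qquad \pi(y)=\mathbb P(C\ge y),\qquad \bar H(y)=\mathbb P(Z_1>y).$$
For a measurable function $\phi$, let $\xi=\phi(X,Y)$ and $\theta=\mathbb E(\xi)$. Our assumption is

$(\mathcal A)$ $\quad\pi(Y)>0$ almost surely, and $q:=\mathbb E[\xi^2/\pi(Y)]<\infty$.

**2.2. Description of the weights.** If $G$ were known, one could use
$$\theta_n^G=\frac1n\sum_{i=1}^n\frac{\delta_i\,\phi(X_i,Z_i)}{\pi(Z_i)}.$$
Under $(\mathcal A)$, this estimator is unbiased with variance $\sigma_G^2/n$, where $\sigma_G^2=q-\theta^2$.

Order the observations by increasing $Z_i$, with the uncensored ones first in case of ties. The estimator under study is
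$$\hat\theta_n=\frac1n\sum_{i=1}^n\delta_iW_i\,\phi(X_i,Z_i),\qquad W_{(i)}=\prod_{j<i}\Big(\frac{n-j+2}{n-j+1}\Big)^{1-\delta_{(j)}}.\tag{2.1}$$
When $G$ is continuous, the $\delta_iW_i$ are almost surely the weights given by formula (3.1) of [5]. Replacing the ratio in (2.1) by $(n-j+1)/(n-j)$ gives the ordinary Kaplan–Meier integral, denoted by $\hat\theta_n^{KM}$.

**2.3. The asymptotic gain.** For real $t$ with $\bar H(t)>0$, define
$$\Gamma(t)=\int_{[0,t]}\frac{\big(\mathbb E[\xi\mathbf 1_{\{Y>y\}}]\big)^2}{\mathbb P(Y>y)}\;d\Big(\frac1{\bar G}\Big)(y),\tag{2.2}$$
so that $\Gamma(t)=0$ for $t<0$. Let $\Gamma^*=\sup_t\Gamma(t)$. Then
$$\sigma_{KM}^2:=\sigma_G^2-\Gamma^*=\mathrm{Var}(\xi)+\int \mathrm{Var}(\xi\mid Y>y)\,\mathbb P(Y>y)\,d(1/\bar G)(y)$$
is the usual expression for the limiting variance of a Kaplan–Meier integral (see [3]).

## 3. Study of the modified weights

Our main result is the following.

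**Theorem 3.1.** *Under $(\mathcal A)$, for every $n\ge1$ and every real $t$ with $\bar H(t)>0$,*
$$n\,\mathbb E(\hat\theta_n-\theta)^2\le\sigma_G^2+\frac{2\theta^2}{n+7}-\Big(1-\frac{76}{n\bar H(t)}\Big)_+\Gamma(t).\tag{3.1}$$
*In particular,*
$$\mathbb E(\hat\theta_n-\theta)^2\le\mathbb E(\theta_n^G-\theta)^2+\frac{2\theta^2}{n(n+7)}\le\frac qn.\tag{3.2}$$

When $\theta=0$, as for an estimating equation evaluated at the true parameter, the estimated weights are therefore never worse than the true ones.

Inequality (3.1) also gives $\limsup_n n\mathbb E(\hat\theta_n-\theta)^2\le\sigma_{KM}^2$ under $(\mathcal A)$ alone. In the setting of [5], the response is $Y\wedge T$ and $\bar H\ge c_Fc_G$ on $[0,T)$, where $c_F=\mathbb P(Y>T)$. There we obtain
$$n\,\mathbb E(\hat\theta_n-\theta)^2\le\sigma_{KM}^2+\frac1n\Big(2\theta^2+\frac{76\,\Gamma^*}{c_Fc_G}\Big).$$

For the mean lifetime, the restricted mean and the higher moments, the remainder in (3.2) is not needed.

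**Theorem 3.2.** *Assume $(\mathcal A)$, and assume that $y\mapsto\mathbb E(\xi\mid Y=y)$ is nonnegative and nondecreasing. Then, for every $n\ge1$,*
$$\mathbb E(\hat\theta_n-\theta)^2\le\mathbb E(\theta_n^G-\theta)^2.$$

## 4. Study of other estimators

**4.1. The ordinary Kaplan–Meier weights.** Inequality (3.2) fails without the added individual, even for large $n$ and moderate censoring. Let $I=e^{-4}\sum_{j\ge1}4^j/(j\cdot j!)$. The first nine terms give $I>0.3228$.

**Proposition 4.1.** *For each $\gamma\in(0,1)$, there are distributions depending on $n$, with $\pi(Y)\ge\gamma$, $\xi$ bounded and $\theta=0$, such that*
$$\liminf_{n\to\infty}\frac{\mathbb E(\hat\theta_n^{KM}-\theta)^2}{\mathbb E(\theta_n^G-\theta)^2}\ge\gamma^2+2\gamma(1-\gamma)(1-e^{-4})+(1-\gamma)(4-3\gamma)I.$$
*The right-hand side exceeds $1.14$ for $\gamma=1/2$, and exceeds $1.29$ for small $\gamma$.*

The example combines the centered responses of [9] with a Poisson limit in the spirit of Wellner [19]. It concerns the worst case: we do not claim that $\hat\theta_n$ improves on $\hat\theta_n^{KM}$ for every distribution.

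**4.2. Arbitrary estimators.** No other procedure can remove the remainder in (3.2) or reduce its order.

**Theorem 4.1.** *Let $\phi(x,y)=(5-y)_+/4$. There is a numerical constant $c_0>0$ with the following property. For every $n\ge1$ and every estimator $T_n$ that depends only on the observations, there is a distribution with $0\le\xi\le1$ and $\pi(Y)\ge1/2$ for which*
$$\mathbb E(T_n-\theta)^2>\mathbb E(\theta_n^G-\theta)^2+\frac{c_0}{n^2}.$$

## 5. Study of the regression estimators

Let $X$ have a density $f$ on $[0,1]^d$, and assume that $\pi(Y)>0$ almost surely. Set
$$r(x)=\mathbb E(Y\mid X=x),\qquad\psi=rf,\qquad Y_{iG}=\delta_iZ_i/\pi(Z_i),\qquad\hat Y_{iG}=\delta_iZ_iW_i.$$
The function $r_T$ of [5] is the special case in which the response is $Y\wedge T$.

As in [5], $(S_m)_{m\in\mathcal M_n}$ is a finite collection of subspaces of $\mathbb L^2([0,1]^d)$. The space $S_m$ has dimension $D_m$ and an orthonormal basis $(\varphi_j)$ with $\|\sum_j\varphi_j^2\|_\infty\le\Phi_0^2D_m$.

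**5.1. The projection estimator.** The numerator of the quotient estimator of [5] is
$$\hat\psi_m=\sum_j\Big(\frac1n\sum_{i=1}^n\hat Y_{iG}\varphi_j(X_i)\Big)\varphi_j.$$
Let $\psi_m^G$ be the same estimator computed with the $Y_{iG}$, and let $\psi_m$ be the projection of $\psi$ on $S_m$. Applying (3.2) to $\phi(x,y)=y\varphi_j(x)$ and summing over $j$ gives the following result.

**Proposition 5.1.** *If $\psi\in\mathbb L^2$ and $\mathbb E(Y_{1G}^2)<\infty$, then for all $n$ and $m$,*
$$\mathbb E\|\hat\psi_m-\psi\|^2\le\mathbb E\|\psi_m^G-\psi\|^2+\frac{2\|\psi_m\|^2}{n(n+7)}\le\|\psi-\psi_m\|^2+\Phi_0^2\,\mathbb E(Y_{1G}^2)\frac{D_m}n.$$

This answers our initial question. Estimating $G$ costs at most $2\|\psi\|^2/n^2$, whatever the dimension and the censoring. Proposition 4.1 of [5] has a factor 7 on the bias, a variance term proportional to $c_G^{-4}$ and a remainder proportional to $c_G^{-8}$.

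**5.2. Adaptive estimation without truncation.** Since (3.2) holds for every integrand, adaptation follows by standard sample splitting. The first construction below is the linear aggregation of Nemirovski [13]. We assume

$(\mathcal B)$ $\quad f\le f_1$ and $\mathbb E(Y_{1G}^2\mid X_1)\le M^2$.

This allows unbounded responses and unbounded weights. For instance, the moment condition holds if $Y$ is conditionally exponential with rate at least $a$, and $C$ is exponential with a rate smaller than $a$.

Split the sample into two parts of sizes $n_1$ and $n_2$, and compute the weights separately in each. Let $\hat S$ be the span of the $\hat\psi_m$, $m\in\mathcal M_n$, computed on the first part. Let $\tilde\psi$ be the projection estimator on $\hat S$ computed on the second part.

**Proposition 5.2.** *Under $(\mathcal B)$, with $\psi_m^G$ computed on the whole sample,*
$$\mathbb E\|\tilde\psi-\psi\|^2\le\frac n{n_1}\min_{m\in\mathcal M_n}\mathbb E\|\psi_m^G-\psi\|^2+f_1M^2\Big(\frac2{n_1^2}+\frac{|\mathcal M_n|}{n_2}\Big).$$

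For the mean-square strategy, let $\hat r_m$ minimize $\sum_i(h(X_i)-\hat Y_{iG})^2$ over $h\in S_m$ on the first part. Set $\bar r_m=(\hat r_m\vee0)\wedge M$, which requires a known bound $M$. Let $\tilde r$ minimize the same contrast among the $\bar r_m$ on the second part. Write $\|h\|_f^2=\int h^2f$.

**Proposition 5.3.** *Assume $(\mathcal B)$, $f\ge f_0>0$, $n_1\ge5$, and $D_m\le f_0n_1/(8\Phi_0^2\ln n_1)$ for all $m$. Then*
$$\mathbb E\|\tilde r-r\|_f^2\le\min_{m\in\mathcal M_n}\Big(4\inf_{h\in S_m}\|r-h\|_f^2+50M^2\frac{D_m}{n_1}\Big)+32M^2\frac{|\mathcal M_n|}{n_2}.$$

For the dyadic product collections of [5], we have $|\mathcal M_n|=O(\ln^dn)$. Take $n_1$ and $n_2$ of order $n$. The bias bound (2.8) of [5] then gives the rate $n^{-2\bar\alpha/(2\bar\alpha+d)}$ for the untruncated function $r$, when $r$ has anisotropic Besov smoothness with harmonic mean $\bar\alpha$.

## 6. Proofs

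**6.1. A key construction.** The covariate enters only through $\xi$. We therefore work with triples $(\xi,Y,C)$ in which $C$ is independent of $(\xi,Y)$. Fix $t$ with $\bar H(t)>0$.

*Reduction to finitely many times.* Let $y^{(l)}$ be the smallest point not less than $y$ in the grid
$$\{j2^{-l}:0\le j\le4^l\}\cup\{t,\infty\},$$
where $\infty$ is treated as an ordinary last time. Replace $(\xi,Y,C)$ by $(\xi,Y^{(l)},C^{(l)})$.

This leaves $\theta$ and $\bar H(t)$ unchanged, and it preserves the monotonicity assumption of Theorem 3.2. It does not increase $q$, because $C\ge y$ implies $C^{(l)}\ge y^{(l)}$. For a given sample and $l$ large, it preserves all strict inequalities and ties among the $Y_i$ and $C_j$, so it leaves $\hat\theta_n$ unchanged. Finally, if $h$ is the integrand in (2.2), then $\Gamma(t)$ becomes $\int_{[0,t]}h(y^{(l)})\,d(1/\bar G)(y)$, and $h$ is nonnegative and right-continuous.

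By Fatou's lemma, applied to the risk and to this integral, it suffices to prove Theorems 3.1 and 3.2 when $Y$ and $C$ take finitely many values.

*Two operations.* List the possible exits in order: death at the first time, censoring at the first time, death at the second time, and so on, ending with death at the largest value of $Y$. Conditionally on escaping an initial part of this list, $C$ is still independent of $(\xi,Y)$. Conditionally on escaping all exits but the last, there is no censoring.

Hence the distribution is obtained from an uncensored one by finitely many operations, each placing a new exit before all the existing ones. Let $\Sigma_k=k\hat\theta_k$ for a sample of size $k$, with $\Sigma_0=0$. Let $s\ge0$, and let $J\sim\mathrm{Bin}(k,e^{-s})$ be the number of individuals who escape the new exit.

**(D)** Each individual first dies with probability $1-e^{-s}$. In that case its value of $\xi$ is drawn from a fixed law with first two moments $c_1$ and $c_2$. Then $\Sigma_k$ becomes $\Sigma_J$ plus the sum of $k-J$ independent draws from this law.

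**(C)** Each individual is first censored with probability $1-e^{-s}$. The new factors in (2.1) telescope, so $\Sigma_k$ becomes $\frac{k+1}{J+1}\Sigma_J$.

*Differential equations.* Set
$$\mu_k=\mathbb E\Sigma_k,\qquad V_k=\mathrm{Var}(\Sigma_k),\qquad b_k=\mu_k-k\theta,$$
$$d_k=\mu_k-\mu_{k-1},\qquad\beta_k=b_k-b_{k-1}=d_k-\theta.$$
During an operation, these quantities are polynomials in $e^{-s}$. A dot denotes the derivative in $s$.

Applying an operation with parameter $s$ and then with parameter $\varepsilon$ amounts to applying it with parameter $s+\varepsilon$. In the second application, exactly one of the $k$ individuals exits with probability $k\varepsilon+O(\varepsilon^2)$, and several exit with probability $O(\varepsilon^2)$. Under (D), this gives for $k\ge1$
$$\begin{gathered}\dot\theta=c_1-\theta,\qquad\dot q=c_2-q,\qquad\dot\mu_k=k(c_1-d_k),\qquad\dot b_k=k(b_{k-1}-b_k),\\ \dot V_k=k\big(V_{k-1}-V_k+c_2-2c_1d_k+d_k^2\big).\end{gathered}\tag{6.1}$$
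Taking differences, for $k\ge2$,
$$\dot d_k=c_1-kd_k+(k-1)d_{k-1},\qquad\dot\beta_k=k\Big(\frac{k-1}k\beta_{k-1}-\beta_k\Big).\tag{6.2}$$

For (C), put
$$\rho_k=\frac{k+1}k,\qquad b_k^*=\rho_k\mu_{k-1}-k\theta=\rho_kb_{k-1}-\frac\theta k.$$
We obtain for $k\ge1$
$$\begin{gathered}\dot\theta=0,\qquad\dot q=q,\qquad\dot\mu_k=k(\rho_k\mu_{k-1}-\mu_k),\qquad\dot b_k=k(b_k^*-b_k),\\ \dot V_k=k\big(\rho_k^2V_{k-1}-V_k+(b_k^*-b_k)^2\big),\end{gathered}\tag{6.3}$$
and for $k\ge2$
$$\dot d_k=k(d_{k-1}-d_k),\qquad\dot\beta_k=k(\beta_{k-1}-\beta_k).\tag{6.4}$$

We shall repeatedly use the implication
$$\dot x=k(x^*-x)\quad\Longrightarrow\quad\frac1k\frac{d}{ds}x^2=(x^*)^2-x^2-(x^*-x)^2.\tag{6.5}$$
For $k\ge2$, we write $\lambda_k=(k+1)/(k-1)$. Note that $\rho_k^2/\lambda_k=1-k^{-2}$.

**6.2. Proof of Theorem 3.1.** Fix an integer $K\ge2$, and let $\tau_k=\frac K{K+36}\mathbf 1_{\{k\ge K\}}$. The following lemma is proved in Section 6.3.

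**Lemma 6.1.** *There are sequences $(A_k)_{k\ge1}$ and $(B_k)_{k\ge1}$ with the following properties.*

*(i) The sequences $A_k$ and $B_k/k^2$ are nonincreasing. Moreover $A_k\ge1$, $B_k\ge k(k+5)/2$ and $A_1+B_1=86/15$.*

*(ii) For $k\ge2$ and all real $b,\beta,\theta$,*
$$A_k\Big(\rho_kb-\frac\theta k\Big)^2+B_k\beta^2+\tau_k\theta^2\le\lambda_k\big(A_{k-1}b^2+B_{k-1}\beta^2\big)+(\theta+\beta)^2.$$

For each distribution met in the construction, write $u=\bar H(t)$ and $\Gamma=\Gamma(t)$. Define
$$P_k=\frac K{K+36}\,\mathbb P\big(\mathrm{Bin}(k+1,u)>K\big),\qquad g_k=k\,\Gamma P_k,$$
$$F_k=V_k+kd_k^2+A_kb_k^2+B_k\beta_k^2+g_k-kq.$$
We prove that $F_k\le0$ for all $k\ge1$. For the initial uncensored distribution, $V_k=k(q-\theta^2)$, $d_k=\theta$ and $b_k=\beta_k=g_k=0$, so that $F_k=0$.

*Step 1: the case $k=1$.* Write $\pi=\pi(Y)$ and $\Theta=86/15$. Since $\Sigma_1=\delta_1\xi_1$, we have
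$$V_1+d_1^2=\mathbb E(\pi\xi^2),\qquad b_1=\beta_1=-\mathbb E[(1-\pi)\xi].$$
Also $g_1=0$, because $K\ge2$. By Jensen's inequality,
$$F_1\le\mathbb E\Big[\xi^2\Big(\pi+\Theta(1-\pi)^2-\frac1\pi\Big)\Big]=-\mathbb E\Big[\xi^2\,\frac{1-\pi}\pi\big(\Theta\pi^2-(\Theta-1)\pi+1\big)\Big].$$
The quadratic has discriminant $(\Theta-1)^2-4\Theta=-119/225$. Thus $F_1\le0$ for every distribution.

*Step 2: the term $g_k$.* During an operation at a time after $t$, $\Gamma$ remains zero. During an operation at a time not after $t$, we have $\dot u=-u$, and hence $\dot P_k=(k+1)(P_{k-1}-P_k)$. In that case (2.2) gives $\dot\Gamma=-\Gamma$ under (D) and $\dot\Gamma=\Gamma+\theta^2$ under (C).

Since $P_{k-1}\le P_k\le\tau_k$, we have in all cases, for $k\ge2$,
$$\frac{\dot g_k}k\le g_{k-1}-g_k\ \text{ under (D)},\qquad\frac{\dot g_k}k\le\lambda_kg_{k-1}-g_k+\tau_k\theta^2\ \text{ under (C)}.\tag{6.6}$$

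*Step 3: operation (D), $k\ge2$.* Let $U_k=V_k+kd_k^2-kq$. When we differentiate using (6.1) and (6.2), both $c_1$ and $c_2$ cancel:
$$\begin{aligned}\dot U_k/k&=V_{k-1}-V_k+q-(2k-1)d_k^2+2(k-1)d_kd_{k-1}\\&=U_{k-1}-U_k-(k-1)(d_k-d_{k-1})^2.\end{aligned}$$
By (6.5) and the monotonicity in Lemma 6.1(i),
$$\frac1k\frac d{ds}\big(A_kb_k^2+B_k\beta_k^2\big)\le A_{k-1}b_{k-1}^2+B_{k-1}\beta_{k-1}^2-A_kb_k^2-B_k\beta_k^2.$$
Adding (6.6), we obtain
$$\dot F_k\le k(F_{k-1}-F_k).\tag{6.7}$$

*Step 4: operation (C), $k\ge2$.* Apply (6.5) to $b_k$, $d_k$ and $\beta_k$. As $A_k\ge1$, the resulting term $-A_k(b_k^*-b_k)^2$ absorbs the term $(b_k^*-b_k)^2$ in (6.3). With (6.6), this gives
$$\frac{\dot F_k}k+F_k\le\rho_k^2V_{k-1}+kd_{k-1}^2+A_k(b_k^*)^2+B_k\beta_{k-1}^2+\tau_k\theta^2+\lambda_kg_{k-1}-(k+1)q.$$
Now use $\rho_k^2\le\lambda_k$, and apply Lemma 6.1(ii) with $b=b_{k-1}$ and $\beta=\beta_{k-1}$. Since $\theta+\beta_{k-1}=d_{k-1}$ and $k+1=\lambda_k(k-1)$, the right-hand side is at most $\lambda_kF_{k-1}$. Hence
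$$\dot F_k\le k(\lambda_kF_{k-1}-F_k).\tag{6.8}$$

*Step 5: conclusion.* Suppose that all the $F_k$ are nonpositive at the start of an operation. If $F_{k-1}\le0$ throughout the operation, then $e^{ks}F_k$ is nonincreasing by (6.7) or (6.8), so $F_k\le0$ throughout. Step 1 starts this induction on $k$. After the last operation, we therefore have $F_n\le0$.

By Lemma 6.1(i),
$$nd_n^2+B_n\beta_n^2=n(\theta+\beta_n)^2+B_n\beta_n^2\ge\frac{nB_n}{n+B_n}\theta^2\ge n\theta^2\Big(1-\frac2{n+7}\Big).$$
As $n^2\mathbb E(\hat\theta_n-\theta)^2=V_n+b_n^2\le V_n+A_nb_n^2$, it follows that
$$n\,\mathbb E(\hat\theta_n-\theta)^2\le\sigma_G^2+\frac{2\theta^2}{n+7}-P_n\Gamma(t).$$

If $nu\le76$, this proves (3.1). Otherwise take $K=\lfloor nu/2\rfloor$. Then $K/(K+36)\ge1-72/(nu)$, and Chebyshev's inequality gives
$$\mathbb P\big(\mathrm{Bin}(n+1,u)\le K\big)\le\mathbb P\big(\mathrm{Bin}(n,u)\le nu/2\big)\le\frac4{nu}.$$
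Thus $P_n\ge1-76/(nu)$, and (3.1) follows. Taking $t<0$ gives (3.2). □

**6.3. Proof of Lemma 6.1.** Set
$$w_k=1+\frac K{12}\mathbf 1_{\{k\ge K\}},\qquad z_k=\sum_{j>k}\frac{w_j}{j(j+1)},$$
$$\frac1{A_k}=1-\frac{k+1}{2k}z_k,\qquad B_k=k(k+1)\Big(2z_k+\frac12\Big).$$
The sequence $z_k$ is decreasing, $z_k\ge1/(k+1)$, and $z_1=1/2+1/12=7/12$. This gives (i), with $A_1=12/5$ and $B_1=10/3$.

From $z_{k-1}-z_k=w_k/(k(k+1))$ we get the two identities
$$\frac1{A_k}=\frac{\rho_k^2}{\lambda_kA_{k-1}}+\frac{2+w_k}{2k^2},\qquad\lambda_kB_{k-1}-B_k=2w_k.$$
The first identity and the Cauchy–Schwarz inequality give
$$A_k\Big(\rho_kb-\frac\theta k\Big)^2\le\lambda_kA_{k-1}b^2+\frac2{2+w_k}\theta^2.$$
The second gives
$$(\theta+\beta)^2+(\lambda_kB_{k-1}-B_k)\beta^2\ge\frac{2w_k}{1+2w_k}\theta^2.$$
Property (ii) follows, because
$$\frac{2w_k}{1+2w_k}-\frac2{2+w_k}=\frac{2(w_k^2-1)}{(1+2w_k)(2+w_k)}\ge\frac{w_k-1}{w_k+2}=\tau_k.\qquad\square$$

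**6.4. Proof of Theorem 3.2.** We use the construction of Section 6.1.

First, $\beta_k\le0$ throughout. Indeed, $\beta_1=-\mathbb E[(1-\pi(Y))\,\mathbb E(\xi\mid Y)]\le0$ for every intermediate distribution, and all the $\beta_k$ vanish initially. By (6.2) and (6.4), $\dot\beta_k\le-k\beta_k$ whenever $\beta_{k-1}\le0$. The induction of Step 5 applies.

Second, $c_1\le\theta$ during every operation (D). If the operation takes place at time $y$, then $c_1=\mathbb E(\xi\mid Y=y)$, and $\theta$ is a convex combination of $c_1$ and $\mathbb E(\xi\mid Y>y)\ge c_1$.

We must show that $F_k^0=V_k+b_k^2+k\theta^2-kq$ is nonpositive. It vanishes initially, and $F_0^0=0$. Under (D), equations (6.1) give, for $k\ge1$,
$$\dot F_k^0/k=F_{k-1}^0-F_k^0+2(\theta-c_1)\beta_k\le F_{k-1}^0-F_k^0.$$
Under (C), we have $\dot F_1^0=-F_1^0+2(\theta^2-q)\le-F_1^0$. For $k\ge2$, the relation $\rho_k^2/\lambda_k+k^{-2}=1$ and the Cauchy–Schwarz inequality give $(b_k^*)^2\le\lambda_kb_{k-1}^2+\theta^2$. Therefore
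$$\dot F_k^0/k=\rho_k^2V_{k-1}+(b_k^*)^2-V_k-b_k^2-q\le\lambda_kF_{k-1}^0-F_k^0.$$
The induction of Step 5 gives $F_n^0\le0$. □

**6.5. Proof of Proposition 4.1.** Let $X$ be independent of $Y$, and let $\phi(x,y)=y\varphi(x)$, where $\varphi(X)$ is bounded and centered with unit variance. For $n\ge4/\gamma$, let $Y=2$ with probability $4/(\gamma n)$, and $Y=0$ otherwise. Let $C=3$ with probability $\gamma$, and $C=1$ otherwise. Then $\theta=0$ and $n\sigma_G^2=16/\gamma^2$.

Let $J$ count the deaths observed at time 2, and let $L$ count the censored observations. Each of these $J$ deaths has Kaplan–Meier weight $(J+L)/J$. Hence
$$n^2\,\mathbb E(\hat\theta_n^{KM})^2=4\,\mathbb E\Big[\frac{(J+L)^2}J\mathbf 1_{\{J>0\}}\Big].$$
The pair $(J,L)$ converges in law to a pair of independent Poisson variables with means $4$ and $\nu=4(1-\gamma)/\gamma$. By Fatou's lemma, the lower limit of the last expectation is at least
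$$4+2\nu(1-e^{-4})+(\nu^2+\nu)I.$$
Multiplying by $\gamma^2/4$ gives the result. □

**6.6. Proof of Theorem 4.1.** Take $X$ constant, $p\in(0,1)$, $v\in\{0,1/2\}$ and $\gamma\in\{1/2,1\}$. Let $Y=5-4v$ with probability $p$, and $Y=1$ otherwise, so that $\xi=v$ or $\xi=1$ respectively. Let $C=6$ with probability $\gamma$, and $C=2$ otherwise. Then
$$\theta=1-(1-v)p,\qquad\sigma_G^2=(1-v)^2p(1-p)+v^2p(1/\gamma-1).$$
Put $U=n(1-T_n)$, and suppose that, for all $p$, $v$ and $\gamma$,
$$\mathbb E\big(U-(1-v)np\big)^2\le n\sigma_G^2+c.\tag{6.9}$$
We show that this is impossible when $c>0$ is below a numerical threshold.

Let $N\sim\mathrm{Bin}(n,p)$ count the observations with $Z_i>1$. The law of the sample given $N$ does not depend on $p$. Fix one of the three pairs $(v,\gamma)$ with $v=0$ or $\gamma=1$, and put
$$\Delta(N)=\frac{\mathbb E(U\mid N)}{1-v}-N.$$
By Jensen's inequality and (6.9), $\mathbb E(\Delta(N)+N-np)^2\le np(1-p)+4c$.

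We now use the method of Hodges and Lehmann [10]. Regard $b=\mathbb E\Delta(N)$ as a function of $x=\ln(p/(1-p))\in\mathbb R$. Then $b'=\mathbb E[\Delta(N)(N-np)]$, so
$$b^2+2b'\le\mathbb E\Delta^2(N)+2b'\le4c.\tag{6.10}$$
The function $b$ is bounded. If $b(x_0)<-2\sqrt c$, then (6.10) forces $b\to-\infty$ as $x\to+\infty$. If $b(x_0)>2\sqrt c$, it forces $b\to+\infty$ as $x\to-\infty$. Therefore $|b|\le2\sqrt c$.

The values $np\in[1/4,1/2]$ correspond to an interval of $x$ of length at least $\ln2$. On this interval, $\mathbb P(N=1)\ge np(1-np)\ge1/8$. Integrating the second inequality in (6.10) over it gives
$$\Delta(1)^2\le32c+64\sqrt c/\ln2=:\varepsilon^2.$$

For $z\in\{2,3,5\}$, let $a_z$ be the average of $U$ over the $n$ samples in which one observation has $Z_i=z$ and all the others have $Z_i=1$. The pairs $(v,\gamma)=(0,1)$, $(0,1/2)$ and $(1/2,1)$ give, in turn,
$$|a_5-1|\le\varepsilon,\qquad\Big|\frac{a_2+a_5}2-1\Big|\le\varepsilon,\qquad|2a_3-1|\le\varepsilon.$$
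Thus $|a_2-1|\le3\varepsilon$ and $|a_3-1/2|\le\varepsilon/2$.

Finally take $v=\gamma=1/2$ and $np=1/20$, so that $n\sigma_G^2\le1/40$. Keeping only the event $\{N=1\}$ in (6.9), and using Jensen's inequality, we get
$$\frac1{20}\cdot\frac{19}{20}\cdot\frac12\Big[\Big(a_2-\frac1{40}\Big)^2+\Big(a_3-\frac1{40}\Big)^2\Big]\le0.025+c.$$
At $(a_2,a_3)=(1,1/2)$, the left-hand side exceeds $0.0279$. Since $\varepsilon$ does not depend on $n$ and tends to zero with $c$, this is a contradiction for small $c$. □

**6.7. Proof of Proposition 5.2.** Condition on the first part of the sample. If $\|h\|=1$, then $\mathbb E[Y_{1G}^2h^2(X_1)]\le f_1M^2$. Applying (3.2) to an orthonormal basis of $\hat S$, we bound the conditional risk of $\tilde\psi$ by
$$\min_m\|\hat\psi_m-\psi\|^2+f_1M^2|\mathcal M_n|/n_2.$$
Take expectations and apply Proposition 5.1 with sample size $n_1$, noting that $\|\psi\|^2\le f_1M^2$. Since $\psi_m^G$ is a mean of independent identically distributed terms, its risk with $n_1$ observations is at most $n/n_1$ times its risk with $n$ observations. □

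**6.8. Proof of Proposition 5.3.** Note that $0\le r\le M$. Let $(e_j)$ be an orthonormal basis of $S_m$ for $\|\cdot\|_f$, and let $r_m$ be the corresponding projection of $r$. We have $\sum_je_j^2\le\Phi_0^2D_m/f_0\le n_1/(8\ln n_1)$.

The matrix Chernoff inequality (Tropp [18], Theorem 1.1) applies to independent positive semidefinite $D\times D$ matrices of norm at most $R$ whose sum has expectation the identity. It implies that the smallest eigenvalue of the sum is below $1/2$ with probability at most $De^{-1/(8R)}$. Let $\Omega$ be the event that the empirical Gram matrix of $(e_j)$ has all its eigenvalues at least $1/2$. Then $\mathbb P(\Omega^c)\le D_m/n_1$.

On $\Omega$, the normal equations give $\|\hat r_m-r_m\|_f^2\le4\sum_j\zeta_j^2$, where
$$\zeta_j=\Big[\frac1{n_1}\sum_i\hat Y_{iG}e_j(X_i)-\langle r,e_j\rangle_f\Big]-\Big[\frac1{n_1}\sum_i(re_j)(X_i)-\langle r,e_j\rangle_f\Big]+\frac1{n_1}\sum_i\big((r-r_m)e_j\big)(X_i).$$
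We use (3.2) for the first term. The other two are centered empirical means. This yields
$$\mathbb E\sum_j\zeta_j^2\le3\Big(\frac{2M^2D_m}{n_1}+\frac{\|r-r_m\|_f^2}{8\ln n_1}\Big).$$
Clipping does not increase the error, and it bounds the error by $M$ on $\Omega^c$. As $\ln n_1\ge3/2$, we get
$$\mathbb E\|\bar r_m-r\|_f^2\le2\|r-r_m\|_f^2+25M^2D_m/n_1.\tag{6.11}$$

Now condition on the first part and fix $m$. On the second part, the difference between the contrasts at $\bar r_{m'}$ and $\bar r_m$, divided by $n_2$, equals
$$\|\bar r_{m'}-r\|_f^2-\|\bar r_m-r\|_f^2+\eta_{m'}.$$
Here $\eta_{m'}$ is the centered empirical mean of $\bar r_{m'}^2-\bar r_m^2$, minus twice the error of (2.1) for $\phi(x,y)=y(\bar r_{m'}-\bar r_m)(x)$. By (3.2),
$$\mathbb E\eta_{m'}^2\le16M^2\|\bar r_{m'}-\bar r_m\|_f^2/n_2.$$
Let $\Xi=\max_{m'}|\eta_{m'}|/\|\bar r_{m'}-\bar r_m\|_f$, with $0/0=0$. Then $\mathbb E\,\Xi^2\le16M^2|\mathcal M_n|/n_2$. The definition of $\tilde r$ gives
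$$\|\tilde r-r\|_f^2-\|\bar r_m-r\|_f^2\le\Xi\,\big(\|\tilde r-r\|_f+\|\bar r_m-r\|_f\big),$$
so that $\|\tilde r-r\|_f\le\|\bar r_m-r\|_f+\Xi$. Squaring, taking expectations and using (6.11) completes the proof. □
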